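# Ptychography without Calibration via Shift Invariance of the Instrument

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ptychography, an object is moved through a localized beam and intensities are recorded at every position. Existing uniqueness results assume that the propagation from the object to the detector is known. In this work, each detector pixel reports an arbitrary unknown positive semidefinite Hermitian form of the illuminated patch, plus an unknown background. This covers an unknown probe, partial coherence, unknown optics behind the object, and unknown gain and crosstalk of the detector, all at once. We prove a dichotomy in every dimension, for a field of view that is polynomially large in the beam width. Either the instrument cannot separate almost any object from an unknown background even when it is calibrated, or one scan of almost any object determines the object, the instrument and the background up to explicit unavoidable ambiguities. Three checkable conditions decide which case occurs. Three pixels suffice for almost every instrument, and two never do. For detectors with many independent pixels, we also give a direct reconstruction algorithm.

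**Keywords:** phase retrieval, ptychography, background noise, self-calibration, uniqueness of reconstruction.

## 1 Introduction

Ptychography images a specimen by scanning it through a narrow beam. Neighboring positions illuminate overlapping regions, and this overlap compensates for the phases that the detector cannot record. In the usual discrete model, an object $x$ and a window $w$ give the measurements

$$Y_{\ell,r}=\big|(F[S_rx\circ w])_\ell\big|^2+b_\ell . \tag{1}$$

Here $F$ is the Fourier transform, $S_r$ is the shift to the scan position $r$, and $b_\ell$ is the background in the pixel $\ell$.

For known $w$ and $b=0$, uniqueness follows from the Wigner Distribution Deconvolution [1, 2]. Bendory, Edidin and Eldar [3] and Bendory, Cheng and Edidin [4] proved that a generic window can be recovered together with a generic object. Fannjiang and Chen [5] treated unknown random windows under a prior constraint on their phases. These works assume an exact Fourier transform and an ideal detector.

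Experiments depart from this model in many ways. The beam is only partially coherent, optical elements may distort the exit wave, and detector pixels have unequal gains and leak into each other. In practice, such effects are added to the list of unknowns and fitted to the data, as is done for incoherent modes in [6] and for the background in [7]. It is natural to ask how long this list can become before the data stop determining the object.

Our starting point is the work of Melnyk and Römer [8]. They observed that the background can be separated from the signal because it does not move with the object. They proved uniqueness for one-dimensional phase objects and a known window, and left general objects and two dimensions open. However, nothing else in the microscope moves with the object either. We keep only this fact and consider

$$Y_{\ell,r}=\sum_{j,k\in W}Q_\ell[j,k]\,\overline{x}_{r+j}\,x_{r+k}+b_\ell , \tag{2}$$

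where $W$ is a cube containing the illuminated region and the $Q_\ell$ are unknown positive semidefinite matrices. Any fixed linear optical system followed by a linear intensity detector has this form.

Our main contribution is a characterization of the instruments for which (2) determines $x$, all $Q_\ell$ and $b$, for almost every $x$. They are exactly the instruments for which the background can be removed when the $Q_\ell$ are known. Thus, as far as generic uniqueness is concerned, an unknown instrument is no harder than an unknown background. Three pixels are enough. Three-sector detectors were proposed for weak specimens and known optics in [9], whereas we need neither assumption.

The proof borrows two ideas from system identification. The first is to eliminate unobserved variables and work with polynomial relations among the observed ones, as in [10] and in the cross relations of blind deconvolution [11]. The second is to compare the number of independent experiments with the number of unknown parameters [12, 13]. The new step is a rigidity statement. When one boundary entry of the illuminated patch varies, three suitably filtered pixel values trace an elliptic paraboloid. Its quadratic parametrization is essentially unique, and we propagate this uniqueness across the object.

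Section 2 fixes the notation and the model. Section 3 states the results, and Section 4 applies them to examples. The proofs are given in Section 5, followed by a short discussion.

## 2 Preliminaries

### 2.1 Notation and basic properties

Let $n\ge1$, $\delta\ge2$, $[\delta]=\{0,\dots,\delta-1\}$ and $W=[\delta]^n$. A *sequence* is a map $\mathbb Z^n\to\mathbb C$. An *object* is a sequence of period $d$ in every coordinate, so it has $N=d^n$ entries. We write $(S_kx)_r=x_{r+k}$, $\circ$ for the entrywise product, $\operatorname{sgn}z=z/|z|$, and $\prec$ for the lexicographic order on $\mathbb Z^n$. A *plane wave* is an object $(\chi^r)_r$, where $\chi$ is an $n$-tuple of $d$th roots of unity.

A *filter* is a Laurent polynomial $g=\sum_kg_kt^k$ in $t=(t_1,\dots,t_n)$. It acts by $gx=\sum_kg_kS_kx$, and $\overline g$ denotes the filter with conjugated coefficients. The invertible Laurent polynomials are the *monomials* $\alpha t^k$ with $\alpha\ne0$.

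A *form* is a finitely supported Hermitian matrix $P=(P[j,k])_{j,k\in\mathbb Z^n}$. It is a form *on* $V$ if it is supported in $V\times V$. Its *response* and its *symbol* are

$$P\langle x\rangle_r=\sum_{j,k}P[j,k]\,\overline x_{r+j}x_{r+k},\qquad P(s,t)=\sum_{j,k}P[j,k]\,s^jt^k .$$

We regard the $j$th row as the filter $\sum_kP[j,k]t^k$. The *lags* of $P$ are the differences $k-j$ with $P[j,k]\neq0$. The *corner* of $P\ne0$ is the lexicographically smallest index of a nonzero row.

For a filter $g$ and a real filter $p$, define the forms

$$P^g(s,t)=\overline g(s)P(s,t)g(t),\qquad (pP)(s,t)=p(s_1t_1,\dots,s_nt_n)\,P(s,t).$$

Then $P^g\langle x\rangle=P\langle gx\rangle$ and $(pP)\langle x\rangle=p\,(P\langle x\rangle)$. The second operation makes the forms a free module over the real filters. The *coordinates* of $P$ in this module are

$$\sum_jP[j,j]\,t^j,\qquad \sum_j\operatorname{Re}P[j,j+m]\,t^j,\qquad \sum_j\operatorname{Im}P[j,j+m]\,t^j\qquad(m\succ0). \tag{3}$$

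A form, or a family of forms, is *blur-free* if its rows have no common divisor other than monomials.

**Lemma 1.** *Let $P$ be a blur-free form and let $g\ne0$ be a rational function. If $\overline g(s)P(s,t)g(t)$ is a Laurent polynomial, then $g$ is a filter.*

*Proof.* Write $g=g_1/g_2$ with coprime filters. An irreducible factor of $g_2(t)$ is prime among the Laurent polynomials in $(s,t)$. It divides $\overline g_1(s)P(s,t)g_1(t)$ but neither of the outer factors. Hence it divides every row of $P$, which is impossible. So $g_2$ is a monomial. ∎

### 2.2 Ptychography with an unknown instrument

For comparison, we first recall the result that motivates this work.

**Theorem 2** ([8, Theorem 12]). *Let $n=1$, and let $w$ be a known window such that $F[\overline w\circ S_jw]$ has no zero for $|j|\le2$. Outside two explicit families, every object with unimodular entries is determined among such objects, up to a global phase, by the measurements (1) with unknown $b$.*

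An *instrument* is a family $Q=(Q_\ell)_{\ell\in[L]}$ of positive semidefinite forms on $W$. The measurements (2) read $Y_\ell=Q_\ell\langle x\rangle+b_\ell$. An *explanation* of $Y$ is a triple $(x',Q',b')$ consisting of an object, forms $Q'_\ell$ on $W$ and a vector $b'\in\mathbb R^L$, such that

$$Y_\ell=Q'_\ell\langle x'\rangle+b'_\ell\qquad\text{for all }\ell\in[L].$$

Nothing else is required of an explanation, not even semidefiniteness. Three operations never change the measurements.

* *Modulation* replaces $x_r$ by $\chi^rx_r$ and $Q_\ell[j,k]$ by $\chi^{j-k}Q_\ell[j,k]$, for a plane wave $(\chi^r)_r$.
* *Conjugation* conjugates all entries of $x$ and of the $Q_\ell$.
* *Exchange of a filter* replaces $(gx,Q)$ by $(x,Q^g)$. For a monomial $g$, this is a scaling and a shift.

The last operation says that a blur can be attributed either to the object or to the instrument. We attribute it to the object and **assume that the true instrument is blur-free**.

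This loses no generality. Let $Q\neq0$, and let $h\in\mathbb C[t]$ be the greatest common divisor of its rows. Each $Q_\ell(s,t)$ is a sum of terms $\overline f(s)f(t)$ with $f$ in its row space. Dividing every $f$ by $h$ gives a blur-free instrument that produces the same data from $hx$. If $h$ annihilates a plane wave, no object is determined even with full calibration. Otherwise, $x\mapsto hx$ is a bijection and our results apply to $hx$.

## 3 Recovery without calibration

From now on, the field of view satisfies

$$d\ge120\,n\,\delta^3. \tag{4}$$

### 3.1 Reconstruction algorithm

We begin with a case in which the mechanism is explicit. Suppose that the unknown $Q_\ell$ span all forms on $W$. This holds, for instance, if a window with support $W$ is followed by a generic transmission matrix and $L\ge\delta^{2n}$ pixels.

The span of the images $Y_\ell$ and the constants then does not depend on the instrument. Intersecting it with its shifts, as in subspace methods for blind equalization [14], isolates the diagonals $|x|^2$ and $\overline x\circ S_{e_i}x$ up to affine mixing. The mixing is resolved by the rank-one identity

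$$|\overline x\circ S_{e_i}x|^2=|x|^2\circ S_{e_i}|x|^2, \tag{5}$$

which is used in [8] to restore the coefficients lost to the background.

> **Algorithm 1:** Recovery from an uncalibrated detector with many pixels
>
> **Input:** Measurements (2) and the width $\delta$.
>
> **Step 1:** Let $\mathcal R$ be the real span of the $Y_\ell$ and the constant $1$. With $k=-(\delta-1,\dots,\delta-1)$, compute $\mathcal R_0=\mathcal R\cap S_k\mathcal R$ and $\mathcal R_i=\mathcal R\cap S_{k+e_i}\mathcal R$ for $1\le i\le n$. Choose a nonconstant $p\in\mathcal R_0$.
>
> **Step 2:** For each $i$, complete $1,p,S_{e_i}p$ by $f_1,f_2$ to a basis of $\mathcal R_i$. Solve a linear system for the quadratic equation satisfied by $(p,S_{e_i}p,f_1,f_2)$. Scale it and complete the squares in $f_1,f_2$ to obtain $|D_i|^2=(p-\beta)\circ S_{e_i}(p-\beta)$ with $\operatorname{Re}D_i,\operatorname{Im}D_i\in\mathcal R_i$ and $\beta\in\mathbb R$.
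>
> **Step 3:** For $i\ge2$, conjugate $D_i$ unless $\operatorname{sgn}(D_1\circ S_{e_1}D_i)=\operatorname{sgn}(D_i\circ S_{e_i}D_1)$. Multiply each $D_i$ by a unimodular constant so that $\prod_{j\in[d]}(D_i)_{je_i}>0$.
>
> **Output:** $\tilde x$ with $|\tilde x|^2=|p-\beta|$, $\operatorname{sgn}\tilde x_0=1$ and $\operatorname{sgn}\tilde x_{r+e_i}=\operatorname{sgn}\tilde x_r\cdot\operatorname{sgn}(D_i)_r$.

**Theorem 3.** *Let the $Q_\ell$ span all forms on $W$. For almost every $x$ and every $b$, Algorithm 1 returns $x$ up to a nonzero factor, a modulation and possibly a conjugation.*

The proof is in Section 5.5. The number of arithmetic operations and root extractions is polynomial in $N$ and $L$.

### 3.2 Guarantees for arbitrary instruments

The spanning hypothesis fails for the far-field model (1) and for detectors with few pixels. The following much weaker conditions turn out to be the right ones.

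**Assumption A.**

* **(A1)** Three of the $Q_\ell$ are linearly independent over the real filters.
* **(A2)** The lags of the $Q_\ell$ together generate the group $\mathbb Z_d^n$.
* **(A3)** No plane wave has response zero in all pixels.

Condition (A1) asks for one nonzero $3\times3$ minor in the matrix of the coordinates (3). Each of the three conditions is needed even if the instrument is known.

**Theorem 4** (Negative results). *Suppose that one of (A1), (A2), (A3) fails. Then, for almost every $x$, infinitely many objects that are distinct modulo a global phase produce the same measurements as $x$, with the same instrument and suitable backgrounds.*

The proof is in Section 5.1. Our main result says that there is no further obstruction, even if the instrument is unknown.

**Theorem 5.** *Let $Q$ be a blur-free instrument satisfying Assumption A, and let (4) hold. For almost every $x\in\mathbb C^N$ and every $b\in\mathbb R^L$, the following is true. Every explanation $(x',Q',b')$ of the measurements (2) satisfies, after a modulation and possibly a conjugation,*

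$$b'=b,\qquad x=gx',\qquad Q'_\ell=Q_\ell^{\,g}\quad(\ell\in[L]) \tag{6}$$

*for some filter $g$. If $Q'$ is blur-free, then $g$ is a monomial. If the indices of the nonzero rows of $Q$ meet all $2n$ faces of $W$, then $g$ is a constant.*

The proof occupies Sections 5.2–5.4. The true instrument need not be generic, and the explanation may depend on $x$ in any way. Together, the two theorems give the announced dichotomy.

**Corollary 6.** *For a blur-free instrument $Q$ and $d$ as in (4), the following are equivalent.*

1. *With $Q$ known and $b$ unknown, almost every object is determined up to a global phase and finitely many possibilities.*
2. *Assumption A holds.*
3. *With $Q$ and $b$ both unknown, almost every object is determined, together with $Q$ and $b$, in the sense of (6).*

*Proof.* Theorem 4 shows that 1 implies 2, and Theorem 5 shows that 2 implies 3. Assume 3, and take an explanation with $Q'=Q$. Modulation and conjugation preserve blur-freeness and the main diagonals of the $Q_\ell$. Hence $g$ in (6) is a monomial, and comparing main diagonals shows that it is a unimodular constant. This leaves at most $2N$ objects modulo a global phase. ∎

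## 4 Examples

We first consider far-field ptychography with incoherent modes $w^1,\dots,w^M$ supported in $W$. An injective nonnegative matrix $G\in\mathbb R^{L\times N}$ describes gain and crosstalk, so that

$$Y_{\cdot,r}=G\sum_{\mu=1}^M\big|F[S_rx\circ w^\mu]\big|^2+b. \tag{7}$$

Let $\Gamma[j,k]=\sum_\mu\overline{w}^\mu_jw^\mu_k$.

**Corollary 7.** *Let the lags of $\Gamma$ generate $\mathbb Z_d^n$. For almost every $x$, the measurements (7) with unknown $M$, $w^\mu$, $G$ and $b$ determine $b$ exactly, and $x$ up to scaling, shift, modulation and conjugation. If $\Gamma$ and $G$ are known, they determine $x$ up to a global phase.*

*Proof.* Blur-freeness and Assumption A depend only on the real span of the $Q_\ell$. Since $G$ is injective, this is the span of the forms $\Gamma[j,k]e^{-2\pi i\xi\cdot(k-j)/d}$ with $\xi\in\mathbb Z_d^n$. It contains the diagonal part of $\Gamma$. This gives (A3) and blur-freeness, for every nonzero instrument of type (7). Condition (A2) is assumed.

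Let $m\succ0$ be a lag. The span contains the two forms with lags $\pm m$ whose entries at $[j,j+m]$ are $\Gamma[j,j+m]$ and $i\Gamma[j,j+m]$. Their coordinates at $m$ are $(p,q)$ and $(-q,p)$, with real filters satisfying $p^2+q^2\ne0$. Together with the diagonal part, they give (A1). So Theorem 5 applies, with a monomial $g$.

If $\Gamma$ and $G$ are known, the proof of Corollary 6 shows that the modulation and conjugation must fix each of the forms above. A conjugation reverses the dependence on $\xi$ at the lag $m$, so it cannot occur. The modulation is then trivial by (A2). ∎

The last statement settles generic uniqueness for general objects in the model of [8], in every dimension and for $d$ as in (4). It also covers the symmetric windows excluded there.

**Corollary 8.** *The conclusion of Theorem 5 holds for almost every instrument with three pixels. It holds for no instrument with two pixels.*

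*Proof.* Almost every instrument is positive definite with nonzero entries, which gives blur-freeness, (A2) and (A3). A $3\times3$ minor of the coordinates is a nonzero polynomial in the entries of the forms, so (A1) holds almost everywhere. For $L=2$, condition (A1) fails. ∎

Some lower bound on $d$ is unavoidable. If $d\le\delta^2$, the linear map $(P,\beta)\mapsto P\langle x\rangle+\beta$, defined on forms on $W$ and real constants, has a nontrivial kernel. One pixel of a positive definite instrument, together with its background, can then be changed continuously without changing the data.

## 5 Proofs

### 5.1 Proof of Theorem 4

If (A3) fails, semidefiniteness implies that some plane wave is annihilated by all rows of all $Q_\ell$. Any multiple of it can be added to $x$.

If (A2) fails, the lags lie in a proper subgroup of $\mathbb Z_d^n$. The entries of $x$ on this subgroup can be multiplied by any unimodular constant.

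If (A1) fails, the matrix $\mathsf M(t)$ whose $\ell$th row lists the coordinates of $Q_\ell$ has rank at most two for every $t$. Expand $(Q_\ell\langle x\rangle)_\ell$ in plane waves. The coefficient vector of $(\chi^r)_r$ lies in the column space of $\mathsf M(\chi)$. After subtracting their means over $r$, the measurements therefore lie in a fixed real space of dimension at most $2(N-1)$. They depend polynomially on $x\in\mathbb R^{2N}$, and a polynomial map has locally constant rank almost everywhere. Hence the fiber through almost every $x$ contains a manifold of dimension at least two. On this fiber, the means can be absorbed into the background. ∎

### 5.2 Three virtual pixels and their local relation

In Sections 5.2–5.4, $Q$ is as in Theorem 5. We first filter and combine the pixels into a normal form. Let $U=\{k\in\mathbb Z^n:\|k\|_\infty\le3\delta-3\}$.

**Lemma 9.** *There are real linear combinations $R_1,R_2,R_3$ of the $Q_\ell$ and real filters $p_{ij}$ such that the forms $P_i=\sum_{j=1}^3p_{ij}R_j$ have the following properties.*

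1. *The support of $R_1$ is the union of the supports of the $Q_\ell$. The form $P_1$ is a shifted positive multiple of $R_1$. On its own, it is blur-free and satisfies (A2) and (A3).*
2. *Each $P_i$ has corner $0$. Its row with index $0$, denoted by $a_i$, has constant term $1$ for $i=1$ and $0$ for $i=2,3$. The filters $a_2,a_3$ are linearly independent over $\mathbb R$.*
3. *For any forms $R'_j$ on $W$, the forms $\sum_jp_{ij}R'_j$ are forms on $U$.*

*Proof.* Let $R_1=\sum_\ell\pi_\ell Q_\ell$, with positive weights chosen so that no entry cancels. The kernel of $R_1$ is the intersection of the kernels of the $Q_\ell$, so its row space is the sum of their row spaces. Hence $R_1$ is blur-free and satisfies (A2) and (A3). Its diagonal entry at its corner is positive.

By (A1), we can choose $R_2,R_3$ among the $Q_\ell$ such that $R_1,R_2,R_3$ are independent over the real filters. Let $\phi_0$ be the first coordinate in (3), and put

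$$P_1=R_1,\qquad P_2=\phi_0(R_1)R_2-\phi_0(R_2)R_1 .$$

Then $P_2\neq0$ and $\phi_0(P_2)=0$. If $c$ is the corner of $P_2$, the real or imaginary part of some entry $P_2[c,c+m]$ with $m\succ0$ is nonzero. Let $\phi_1$ be the corresponding coordinate, and put

$$P_3=\det\begin{pmatrix}\phi_0(R_1)&\phi_1(R_1)&R_1\\ \phi_0(R_2)&\phi_1(R_2)&R_2\\ \phi_0(R_3)&\phi_1(R_3)&R_3\end{pmatrix}.$$

The coefficient of $R_3$ is $\phi_1(P_2)\ne0$, so $P_3\ne0$. Moreover, $\phi_0(P_3)=\phi_1(P_3)=0$.

Now multiply each $P_i$ by a real monomial that moves its corner to $0$, with $P_1[0,0]=1$. The real or imaginary part selected by $\phi_1$ is nonzero for $a_2$ and zero for $a_3\neq0$. This proves property 2. The coordinates of the $R_j$ have exponents in $W$. Before the last shift, all supports in property 3 therefore lie in $[3\delta-2]^n$, and afterwards they lie in $U$. ∎

Let $\mathbb K\subset\mathbb R$ be the countable field generated by the $\pi_\ell$ and the real and imaginary parts of the entries of $Q$. We call $x$ *generic* if its $2N$ real coordinates are algebraically independent over $\mathbb K$. Almost every object is generic. Polynomials in complex variables are always understood as polynomials in their real and imaginary parts, unless they are filters or symbols.

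For a sequence $z$, set

$$\Phi(z)_r=\big(P_1\langle z\rangle_r,P_2\langle z\rangle_r,P_3\langle z\rangle_r\big)\in\mathbb R^3 .$$

There are three real outputs and two real inputs per position, so the outputs must satisfy a relation.

**Lemma 10.** *There are a set $B\subset\{k\succeq0\}$ with $0\in B$ and a polynomial $H$ over $\mathbb K$ in variables $y_k\in\mathbb R^3$, $k\in B$, with the following properties. The set $B+U$ lies in a cube of side $24n\delta$. At $y_k=\Phi(z)_k$, the polynomial $H$ vanishes for all sequences $z$, whereas $\nabla_{y_0}H$ does not vanish identically.*

*Proof.* On a cube of side $18n\delta$, the map $\Phi$ consists of $3(18n\delta)^n$ real polynomials. They depend on the entries of $z$ in a cube of side at most $18n\delta+6\delta\le24n\delta$. The number of real variables is at most

$$2(18n\delta+6\delta)^n\le2e^{1/3}(18n\delta)^n<3(18n\delta)^n .$$

So the polynomials are algebraically dependent over $\mathbb K$. List them by decreasing position and take the shortest dependent initial segment. Let $H$ be a nonzero relation for this segment of least degree in the last variable. This degree is positive, and the derivative in the last variable is not a relation. Finally, translate the last position to $0$. ∎

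### 5.3 Analysis of the local relation

Let $P'_1,P'_2,P'_3$ be arbitrary forms, let $\beta'\in\mathbb R^3$, and set $\Phi'(z)_r=(P'_i\langle z\rangle_r+\beta'_i)_{i=1}^3$. We say that $\Phi'$ *obeys* $H$ if $H$ vanishes at $y_k=\Phi'(z)_k$ for all sequences $z$. This section proves the following rigidity statement.

**Proposition 11.** *Let $x$ be generic, let $\Phi'$ obey $H$, and let $x'$ be an object with $\Phi'(x')=\Phi(x)$. After a modulation and possibly a conjugation of $(x',P')$, there is a filter $g$ with $x=gx'$ and $P'_1=P_1^{\,g}$.*

We may shift and scale $x'$ while adjusting $P'$, since this only changes $g$ by a monomial. By genericity, $\Phi(x)_r$ is not constant in $r$, so the $P'_i$ are not all zero. We shift $x'$ so that the smallest corner of the nonzero $P'_i$ is $0$.

Let $a'_i$ be the row of $P'_i$ with index $0$, and write

$$a=(a_1,a_2,a_3)=(u,v),\qquad u=a_1,\qquad v=(a_2,a_3),$$

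and likewise $a'=(u',v')\ne0$. The constant term of $a$ is $\gamma=(1,0,0)$, and that of $a'$ is some $\gamma'\in\mathbb R^3$.

Let $\mathbf 1_r$ be the unit sequence at $r$. Adding $\tau\mathbf 1_r$ to $z$, with $\tau\in\mathbb C$, does not change $\Phi(z)_q$ for $q\succ r$, and

$$\Phi(z+\tau\mathbf 1_r)_r=\Phi(z)_r+2\operatorname{Re}\big(\overline\tau\,(az)_r\big)+|\tau|^2\gamma . \tag{8}$$

The same holds with primes.

We call $z$ *regular at $r$* if the two entries of $(vz)_r$ are linearly independent over $\mathbb R$ and $\nabla_{y_0}H\ne0$ at $y_k=\Phi(z)_{r+k}$. This is an open condition. The polynomial $\operatorname{Im}\big(\overline{(a_2z)_r}\,(a_3z)_r\big)$ is nonzero, since otherwise the holomorphic quotient $(a_3z)_r/(a_2z)_r$ would be a real constant. Together with Lemma 10 and $d\ge24n\delta$, this shows that $x$ is regular at every position.

If $z$ is regular at $r$, then (8) parametrizes an elliptic paraboloid $\Pi_r(z)$, which is a graph over the last two coordinates. It lies in the zero set of

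$$y\mapsto H\big(y,(\Phi(z)_{r+k})_{k\in B\setminus\{0\}}\big). \tag{9}$$

This zero set is a smooth surface near $\Phi(z)_r$, so it coincides with $\Pi_r(z)$ there.

The orthogonal group $O(2)$ acts on $\mathbb C$ by rotations $\tau\mapsto\lambda\tau$ and reflections $\tau\mapsto\lambda\overline\tau$, where $|\lambda|=1$. On vectors it acts entrywise.

**Lemma 12.** *Let $z$ be regular at $r$, and let $\Phi'(z')=\Phi(z)$ on $r+B$. Then $\gamma'=\kappa\gamma$ with $\kappa>0$. If $\kappa=1$, there is a unique $O\in O(2)$ with $(a'z')_r=O(az)_r$.*

*Proof.* Since $\Phi'$ obeys $H$, the points $\Phi'(z'+\sigma\mathbf 1_r)_r$ are zeros of (9). For small $\sigma\in\mathbb C$ they lie on $\Pi_r(z)$, so

$$2\operatorname{Re}\big(\overline\sigma(a'z')_r\big)+|\sigma|^2\gamma'=2\operatorname{Re}\big(\overline\tau(az)_r\big)+|\tau|^2\gamma$$

for some $\tau$. The last two coordinates give $\tau=A\sigma+\varepsilon|\sigma|^2$, where $A$ is real-linear and $2\operatorname{Re}(\overline\varepsilon(vz)_r)=(\gamma'_2,\gamma'_3)$. The first coordinate is then a polynomial identity in $\sigma$. Its terms of degree four give $\varepsilon=0$, so $\gamma'=\kappa\gamma$. Its terms of degree two give $|A\sigma|^2=\kappa|\sigma|^2$, so $\kappa\ge0$.

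Suppose $\kappa=0$. Since $a'\neq0$, there are sequences $z''$ arbitrarily close to $z'$ with $(a'z'')_r\ne0$. Form (9) with $\Phi'(z'')$ in place of $\Phi(z)$. By the primed version of (8), its zero set contains a straight line through $\Phi'(z'')_r$. By continuity, it is a smooth surface of positive Gaussian curvature at this point. This is impossible, so $\kappa>0$.

If $\kappa=1$, then $A\in O(2)$, and the linear terms give $(a'z')_r=A^{-1}(az)_r$. The map $O=A^{-1}$ is unique because the entries of $(vz)_r$ form a real basis of $\mathbb C$. ∎

We apply Lemma 12 to $x$ and $x'$, and scale $x'$ so that $\gamma'=\gamma$. This gives a $d$-periodic family $O_r\in O(2)$ with $(a'x')_r=O_r(ax)_r$. To relate different positions, we perturb $x$.

Let $C$ be the additive monoid generated by $B$ and the indices of the nonzero rows of all $P_i$ and $P'_i$. It has finitely many nonzero generators, all lexicographically positive. Hence some linear functional $\omega$ is at least $1$ on each of them. For $r_0\in\mathbb Z^n$ and $\Omega\ge0$, put

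$$J=r_0+C,\qquad I=\{r_0+c:\ c\in C,\ \omega(c)\le\Omega\}.$$

The set $I$ is finite. We regard elements of $\mathbb C^I$ as sequences vanishing outside $I$, so the perturbations below are not periodic.

**Lemma 13.** *There is a diffeomorphism $\xi\mapsto\xi'$ between neighborhoods of $0$ in $\mathbb C^I$, fixing $0$, such that $\Phi'(x'+\xi')=\Phi(x+\xi)$ on $J$.*

*Proof.* For $q\in J\setminus I$, the set $q+C$ does not meet $I$, so equality at $q$ is automatic. We construct $\xi'_r$ for $r\in I$ in decreasing order, as a smooth function of the $\xi_q$ with $q\succeq r$.

Suppose this has been done for all positions $q\succ r$. Let $z,z'$ be $x,x'$ perturbed at these positions only. Then $\Phi'(z')=\Phi(z)$ on $r+(B\setminus\{0\})$, so $\Phi'(z')_r$ is a zero of (9).

At $z=x$ and $y=\Phi(x)_r$, the gradient of (9) is a nonzero normal of the graph $\Pi_r(x)$, so its first entry is nonzero. By the implicit function theorem with parameters, the zeros of (9) in a fixed neighborhood of $\Phi(x)_r$ form a graph over the last two coordinates for all small $\xi$. This graph is part of $\Pi_r(z)$. Therefore

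$$\Phi'(z')_r=\Phi(z+\tau\mathbf 1_r)_r$$

for a small $\tau$, which depends smoothly on the $\xi_q$ with $q\succ r$.

Lemma 12, applied to $z+\tau\mathbf 1_r$ and $z'$, gives $O\in O(2)$. It is determined by $(v'z')_r=O(vz)_r$, so it depends smoothly on the same variables. Put $\xi'_r=O(\xi_r-\tau)$. Then (8) gives equality at $r$.

The Jacobian of the resulting map is block triangular with orthogonal diagonal blocks. So the map is a local diffeomorphism. ∎

For small $\xi$ and $r\in I$, Lemmas 12 and 13 give

$$\big(a'(x'+\xi')\big)_r=O_r(\xi)\,\big(a(x+\xi)\big)_r , \tag{10}$$

where $O_r(\xi)\in O(2)$ is smooth in $\xi$ and $O_r(0)=O_r$.

**Lemma 14.** *For all small $\xi$ and all $r\in I$, we have $O_r(\xi)=O_r$.*

*Proof.* Put $\eta=(u\xi)|_I$ and $\eta'=(u'\xi')|_I$. Both are complex-linear, triangular changes of variables with unit diagonal. As $v$ and $v'$ have no constant term, $(v\xi)_r$ and $(v'\xi')_r$ are complex-linear in the $\eta_q$ and the $\eta'_q$ with $q\succ r$, respectively.

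We use induction on $r\in I$ in decreasing order. For $q\succ r$, the induction hypothesis and the first entry of (10) give $\eta'_q=O_q\eta_q$. By the last two entries of (10), $O_r(\xi)$ then depends only on the $\eta_q$ with $q\succ r$. Vary one such $\eta_q$ by $\tau$ and keep the others fixed. We obtain

$$O_r(\xi)(f+\tau h)=f'+(O_q\tau)\,h'$$

with $f,h,f',h'\in\mathbb C^2$. Both entries of $f$ are nonzero by regularity. The vector $h$ has entries in $\mathbb K(i)$ and does not depend on the base point. Applying $O_q^{-1}$ makes the right-hand side holomorphic in $\tau$. So there is a unimodular function $\lambda$ such that

* $\lambda(\tau)(f+\tau h)$ is holomorphic, if $O_q$ and $O_r$ have the same orientation;
* $\lambda(\tau)\overline{(f+\tau h)}$ is holomorphic, if they have opposite orientations.

In the first case, and in the second case with $h=0$, the function $\lambda$ is holomorphic and unimodular. Hence it is constant, and $O_r(\xi)$ does not depend on $\eta_q$.

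It remains to exclude the second case with $h\ne0$. There, the quotient of the two entries of $f+\tau h$ is both holomorphic and antiholomorphic, so $f\in\mathbb Ch$. At the base point $\xi=0$, this says $(vx)_r\in\mathbb Ch$. Since $x$ is generic, this linear relation is an identity of filters. By Lemma 9, it has the form $a_3=\theta a_2$ with $\theta\notin\mathbb R$.

Let $p$ be any position. Apply (10) with $r=r_0=p$ and with $\Omega$ so large that $I$ contains all positions on which $(a'x')_p$ depends. As $\xi'$ fills a neighborhood of $0$, we get $a'_3=\theta a'_2$ if $O_p$ is a rotation, and $a'_3=\overline\theta a'_2$ if it is a reflection. Both cases occur among $p=q$ and $p=r$. Hence $a'_2=0$, which contradicts $|(a'_2x')_r|=|(a_2x)_r|\ne0$. ∎

*Proof of Proposition 11.* The filters $u$ and $u'$ have constant term $1$, so they are invertible as formal series with exponents in $C$. These inverses act on finitely supported sequences. For every finitely supported $\eta$, we claim that

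$$P_1\big\langle x+u^{-1}\eta\big\rangle=P'_1\big\langle x'+u'^{-1}(O\eta)\big\rangle+\beta'_1,\qquad (O\eta)_q=O_q\eta_q . \tag{11}$$

At a position $r_0$, both sides depend only on $\eta|_J$. Choose $\Omega$ so that $\eta|_J$ is supported in $I$. Then $\xi=(u^{-1}\eta)|_J$ is supported in $I$ as well. For small $\eta$, Lemma 14 and the first entry of (10) give $\xi'=(u'^{-1}(O\eta))|_J$. So (11) holds at $r_0$ by Lemma 13. It is a polynomial identity and therefore holds for all $\eta$.

Consider the formal series

$$T=\overline u(s)^{-1}P_1(s,t)\,u(t)^{-1},\qquad T'=\overline{u'}(s)^{-1}P'_1(s,t)\,u'(t)^{-1}.$$

The quadratic terms of (11) show that, for all $r,j,k$ and all $\sigma,\tau\in\mathbb C$,

$$\operatorname{Re}\big(T[j,k]\,\overline\sigma\tau\big)=\operatorname{Re}\big(T'[j,k]\,\overline{O_{r+j}\sigma}\;O_{r+k}\tau\big). \tag{12}$$

*The lags of $T$ generate $\mathbb Z_d^n$.* Otherwise $T(\overline\chi s,\chi t)=T(s,t)$ for some nonconstant plane wave $(\chi^r)_r$. This means

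$$P_1(\overline\chi s,\chi t)=\overline f(s)P_1(s,t)f(t),\qquad f(t)=u(\chi t)/u(t).$$

By Lemma 1, $f$ is a filter. Since $u(\chi t)$ and $u(t)$ have the same smallest and largest exponents and the same constant term, $f=1$. Hence $\chi^m=1$ for all lags $m$ of $P_1$, contrary to (A2).

*The maps $O_r$ are trivial up to modulation and conjugation.* Let $T[j,k]\ne0$, and replace $(\sigma,\tau)$ by $(i\sigma,i\tau)$ in (12). The left-hand side is unchanged. The right-hand side would change sign if $O_{r+j}$ and $O_{r+k}$ had opposite orientations. So the orientation of $O_r$ is invariant under all lags of $T$, and by periodicity it is constant.

After conjugating $(x',P')$ if necessary, each $O_r$ is a multiplication by a unimodular number $\lambda_r$. Now (12) reads

$$T[j,k]=T'[j,k]\,\overline\lambda_{r+j}\lambda_{r+k}.$$

Thus $\lambda_{r+m}/\lambda_r$ is independent of $r$ for every lag $m$ of $T$, and hence for every $m$. It follows that $\lambda_r=\lambda_0\chi^r$ for a plane wave. After a modulation and a multiplication of $x'$ by $\overline\lambda_0$, equations (11) and (12) hold with all $O_r$ equal to the identity.

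*Conclusion.* We now have $T=T'$, that is, $P'_1=P_1^{\,g}$ with $g=u'/u$. By Lemma 1, $g$ is a filter. Taking $\eta=u\zeta$ in (11) gives

$$P_1\langle x+\zeta\rangle=P_1\langle gx'+\zeta\rangle+\beta'_1$$

for all finitely supported $\zeta$. The linear terms show that every row of $P_1$ annihilates the object $x-gx'$. By (A3), no plane wave is annihilated by all these rows. Expanding $x-gx'$ in plane waves yields $x=gx'$. ∎

### 5.4 Proof of Theorem 5

An explanation of the data satisfies the relation $H$ at the particular object $x'$. To apply Proposition 11, we must show that it satisfies $H$ identically. We do this by counting transcendence degrees.

**Lemma 15.** *For generic $x$, the entries of $\Phi(x)$ have transcendence degree at least $2N-2$ over $\mathbb K$.*

*Proof.* Apply Proposition 11 with $\Phi'=\Phi$. The modulated or conjugated form $P_1$ is blur-free, so $g$ is a monomial. Hence the fiber of $\Phi:\mathbb R^{2N}\to\mathbb R^{3N}$ through $x$ lies in finitely many complex lines.

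The Jacobian of $\Phi$ attains its maximal rank at the generic point $x$, so its rank is constant near $x$. By the constant rank theorem, this rank is at least $2N-2$. Thus $2N-2$ of the polynomials in $\Phi$ are algebraically independent over $\mathbb K$, and so are their values at $x$. ∎

Put $\nu=3\delta^{2n}+3$. For an object $z$ and a field $\mathbb L\subset\mathbb R$, let $\mathbb L(z)$ be the field generated over $\mathbb L$ by the real coordinates of $z$.

**Lemma 16.** *Let $\mathbb K\subset\mathbb L\subset\mathbb R$ be any fields, and let $z$ be an object, such that*

$$\operatorname{trdeg}(\mathbb L/\mathbb K)\le\nu,\qquad\operatorname{trdeg}(\mathbb L(z)/\mathbb K)\ge2N-2 .$$

*If a polynomial over $\mathbb L$ in the entries on a cube of side $24n\delta$ vanishes at all shifts of $z$, then it is zero.*

*Proof.* By (4), the group $\mathbb Z_d^n$ contains at least $(5\delta^2)^n\ge\nu+3$ disjoint cubes of this size. A nonzero polynomial would make the coordinates of $z$ on each of them algebraically dependent over $\mathbb L$. Then $\operatorname{trdeg}(\mathbb L(z)/\mathbb L)\le2N-\nu-3$, and so $\operatorname{trdeg}(\mathbb L(z)/\mathbb K)\le2N-3$. ∎

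Now let $x$ be generic and let $(x',Q',b')$ be an explanation. Subtracting $b$ from both backgrounds, we may assume $b=0$. Apply the linear combinations and filters of Lemma 9 to the equations $Q'_\ell\langle x'\rangle+b'_\ell=Q_\ell\langle x\rangle$. This produces forms $R'_j$ on $W$, forms $P'_i$ on $U$ and a vector $\beta'$ such that $\Phi'(x')=\Phi(x)$.

Let $\mathbb L$ be generated over $\mathbb K$ by the $\nu$ real parameters of $R'_1,R'_2,R'_3$ and $\beta'$. The field $\mathbb L(x')$ contains the entries of $\Phi(x)$, so Lemma 15 shows that Lemma 16 applies to $x'$. The polynomial

$$z\mapsto H\big((\Phi'(z)_k)_{k\in B}\big)$$

has coefficients in $\mathbb L$, depends only on the entries on $B+U$, and vanishes at all shifts of $x'$. Hence it is zero, and $\Phi'$ obeys $H$.

Modulation and conjugation commute with the real combinations and filters of Lemma 9. After applying them to the explanation, Proposition 11 gives $x=gx'$ and $R'_1=R_1^{\,g}$.

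The smallest and largest degrees in each variable are additive under multiplication. Since $R'_1$ is a form on $W$, it follows that

$$c+\operatorname{supp}g\subset W\quad\text{for every index $c$ of a nonzero row of }R_1 . \tag{13}$$

So $g$ has at most $\delta^n$ nonzero coefficients, and every $Q_\ell^{\,g}$ is a form on $W$.

Fix $\ell$. From $x=gx'$ we obtain

$$(Q'_\ell-Q_\ell^{\,g})\langle x'\rangle+b'_\ell=0 .$$

This time, let $\mathbb L$ be generated over $\mathbb K$ by the real parameters of $g$, $Q'_\ell$ and $b'_\ell$. There are at most $2\delta^n+\delta^{2n}+1\le\nu$ of them, and $\mathbb L(x')$ contains the coordinates of $x$. Lemma 16 gives $Q'_\ell=Q_\ell^{\,g}$ and $b'_\ell=0$, which proves (6).

Finally, $g$ divides all rows of $Q'$, so it is a monomial if $Q'$ is blur-free. If the indices $c$ in (13) meet all faces of $W$, then $\operatorname{supp}g=\{0\}$. ∎

### 5.5 Proof of Theorem 3

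Let the real coordinates of $x$ be algebraically independent over $\mathbb Q$. We use Lemma 16 with $\mathbb K=\mathbb Q$ and $z=x$.

For finite $V\subset\mathbb Z^n$, let $\mathcal R(V)$ consist of all $P\langle x\rangle+\beta$ with $P$ a form on $V$ and $\beta\in\mathbb R$. By hypothesis, $\mathcal R=\mathcal R(W)$, and therefore $S_k\mathcal R=\mathcal R(W+k)$. An equality between elements of these two spaces involves $2\delta^{2n}+2\le\nu$ parameters. For the shifts in Step 1, Lemma 16 shows that the two forms coincide. Hence

$$\mathcal R_0=\mathcal R(\{0\}),\qquad\mathcal R_i=\mathcal R(\{0,e_i\}),$$

and by the same lemma these spaces have dimensions two and five. In particular, $p=\kappa|x|^2+\beta$ with $\kappa\ne0$.

Put $\Delta_i=\overline x\circ S_{e_i}x$. The tuple $(p,S_{e_i}p,f_1,f_2)$ is an invertible affine image of

$$\big(|x|^2,\ S_{e_i}|x|^2,\ \operatorname{Re}\Delta_i,\ \operatorname{Im}\Delta_i\big).$$

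A quadratic equation for it has $15\le\nu$ coefficients. By Lemma 16, it holds on a relatively open part of the irreducible quadric (5), so it is a multiple of (5). Completing the squares in $f_1,f_2$ is unique up to $O(2)$. Step 2 therefore finds $\beta$ and $D_i=|\kappa|\,O_i\Delta_i$ with $O_i\in O(2)$.

The test in Step 3 is satisfied if $O_1$ and $O_i$ have the same orientation. For opposite orientations, it would force $x_rx_{r+e_1+e_i}\overline x_{r+e_1}\overline x_{r+e_i}$ to be real, which is false for our $x$. After the conjugations, all orientations thus agree.

The product of the entries of $\Delta_i$ over one period in the direction $e_i$ is positive. So the normalization in Step 3 turns the remaining unimodular factor in $D_i$ into a $d$th root of unity $\chi_i$. Up to a global phase, the output is $(\sqrt{|\kappa|}\,\chi^rx_r)_r$ or $(\sqrt{|\kappa|}\,\chi^r\overline x_r)_r$. ∎

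## 6 Conclusion and discussion

We studied ptychography under the sole assumptions that the instrument is localized, measures intensities, and stays fixed while the object moves. Whenever such an instrument can separate a generic object from an unknown background, a large enough scan also calibrates it. The only ambiguities are modulation, conjugation and the exchange of a filter.

The results concern exact data, a periodic scan with unit step, and almost every complex object. Phase objects form a null set, so Theorem 5 complements Theorem 2 and does not contain it. We prove no stability estimate. The bound (4) is far above the sizes of current experiments, and the optimal order of $d$ lies between $\delta^2$ and $\delta^3$. Algorithm 1 needs many independent pixels, and an efficient algorithm under Assumption A alone remains to be found.
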